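# PAC-Learning of Weights from NEAR Pairs Alone, and the Kissing Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the learning of weights in a similarity function when the teacher shows only similar pairs. Satoh and Okamoto proved that weights are PAC-learnable from pairs marked *NEAR* and *FAR*, by a reduction to half-spaces. Half-spaces cannot be learned from positive examples alone (Natarajan 1987; Geréb-Graus 1989), which suggests that both marks are needed. The reduction, however, discards the fact that the two cases in a pair are independent draws from one distribution.

We show that this fact makes *FAR* pairs unnecessary for every distribution of cases, without any unlabeled data. In dimension $n\ge2$, the required number of *NEAR* pairs is $2^{\Theta(n)}\epsilon^{-2}\ln(1/\delta)$. For $\delta\le4^{-n}$ and sufficiently small $\epsilon$, the optimal number is $\tau_n\epsilon^{-2}\ln(1/\delta)$ up to absolute constant factors, where $\tau_n$ is the kissing number. In contrast, no number of *FAR* pairs is sufficient.

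## Introduction

A case-based reasoning system needs a similarity function, and a common choice is a weighted Euclidean distance. (Satoh & Okamoto 1994) gives a PAC model for learning its weights. A teacher draws two cases independently from an unknown distribution $\mathbf P$ and marks the pair *NEAR* or *FAR*. A record of successful retrievals, however, contains only *NEAR* pairs. We ask whether such a record is enough.

Later sample bounds for metric learning use both kinds of pairs, or comparisons of distances (Verma & Branson 2015; Alon et al. 2024). (Bar-Hillel et al. 2005) fits a metric to similar pairs by a determinant criterion, without a distribution-free classification guarantee. (Bao et al. 2018) learns a classifier from similar pairs together with unlabeled data.

The general theory of positive examples is discouraging. A class is learnable from them exactly when its finite intersections have finite VC dimension, and this fails even for half-planes (Natarajan 1987; Geréb-Graus 1989). Proper learning is more restrictive still (Ben-David et al. 2026). Known ways around this obstacle use unlabeled examples (Denis 1998; Liu et al. 2002), a Gaussian distribution (Kontonis et al. 2019), or samples from a reference distribution relative to which the true one is smooth (Lee et al. 2026). Our learner has none of these. In statistics, independence is used to recover distributions from truncated pairs when the truncation region is known (Woodroofe 1985). Here the region is what must be learned.

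For an example, consider two tight groups of cases in the plane. Suppose that the teacher often shows a pair from the first group, often shows a pair from the second, and never shows a mixed pair. By independence, mixed pairs must have been drawn and rejected. So they are *FAR*.

This inference requires that we see both groups. A group of probability $\epsilon$ may appear only when it is paired with itself, at a rate of about $\epsilon^2$. If it is divided among $k$ mutually *FAR* sites around one frequent case, the rate falls to $\epsilon^2/k$, although a mistake on the group still costs about $\epsilon$. The number of such sites just beyond the threshold is limited by the *kissing number* $\tau_n$. This is the largest number of unit vectors in $E^n$ with mutual distances at least 1.

We prove that this example describes the whole difficulty. Theorem 1 learns weights from *NEAR* pairs. Theorems 2 and 3 show that the optimal sample size is governed by $\tau_n/\epsilon^2$. Theorem 4 shows that learning is impossible from *FAR* pairs, and also from *NEAR* pairs whose two cases follow different distributions.

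The classical bounds are $2^{(0.2075-o(1))n}\le\tau_n\le2^{(0.402+o(1))n}$ (Wyner 1965; Kabatiansky & Levenshtein 1978). The kissing number also governs a different learning problem, the recovery of a finite set by adaptive nearest-neighbor queries (Black & So 2026).

## Formal Problem Description

For $W\in[0,\infty]^n$, put

$$dist_W(x,y)=\sum_{i=1}^nW_i(x_i-y_i)^2,\qquad H_W=\{(x,y):dist_W(x,y)\le1\}.$$

We take $\infty\cdot0=0$, so an infinite weight demands an exact match. The teacher chooses a distribution $\mathbf P$ over $E^n$, a finite weight vector $W^*$, and a positive threshold, which we rescale to 1. Write $H^*=H_{W^*}$. The learner receives independent pairs from

$$\mu=\mathbf P^2(\,\cdot\mid H^*).$$

The error of a relation $H$ is $err(H)=\mathbf P^2(H\triangle H^*)$, as in (Satoh & Okamoto 1994). Let $N(n,\epsilon,\delta)$ be the least sample size with which some learner attains $err(H)\le\epsilon$ with probability at least $1-\delta$ for all $\mathbf P$ and $W^*$. In this definition the learner may be randomized and may output any measurable relation.

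Call a set $Z$ a *clique* if $Z\times Z\subseteq H^*$. Countably many cliques cover $E^n$, so $\mathbf P^2(H^*)>0$. Put $r=\mathbf P^2(H^*)^{-1/2}\ge1$ and $\rho=r\mathbf P$. Then

$$\mu(F)=\rho^2(F\cap H^*),\qquad err(H)\le r^{-1}\rho^2(H\triangle H^*).\tag{1}$$

For a relation $F$, write $F_x=\{y:(x,y)\in F\}$. The letter $C$ denotes absolute constants.

We use two standard facts about $m$ independent draws and a class of VC dimension $d$.

- **(F1)** With probability at least $1-\delta$, the draws meet every set in the class whose probability exceeds $C(d\ln(2m)+\ln(1/\delta))/m$ (Blumer et al. 1989).
- **(F2)** The expected supremum over the class of the absolute difference between empirical and true probability is at most $C\sqrt{d/m}$ (Devroye & Lugosi 2001).

The sets $H_W$ are half-spaces in the variables $(x_i-y_i)^2$, and their sections are half-spaces in the variables $y_i,y_i^2$. Infinite weights create no new traces on finite sets. Hence every class used below has VC dimension $O(n)$.

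We also need the stable compression bound of (Bousquet et al. 2020), whose proof we recall.

**Lemma 1** *Let $\Gamma$ assign to each finite sequence $\sigma$ of pairs a set containing its members. Suppose that each $\sigma$ has a subsequence $\sigma_0$ of length at most $k$ such that $\Gamma(\sigma')=\Gamma(\sigma)$ whenever $\sigma_0\subseteq\sigma'\subseteq\sigma$. If $\sigma\sim\mu^m$ and $2k$ divides $m$, then with probability at least $1-\delta$,*

$$\mu(\Gamma(\sigma)^c)\le\frac2m\Big(k\ln4+\ln\frac1\delta\Big).$$

**Proof:** Cut $\sigma$ into $2k$ equal blocks. Some union of $k$ blocks contains $\sigma_0$. Its image is $\Gamma(\sigma)$ and so contains the other $m/2$ pairs. For each of the at most $4^k$ unions, the probability that its image contains the other pairs but misses $\mu$-mass more than $t$ is at most $e^{-tm/2}$. □

**Theorem 1** *For every $n$ and all $\epsilon,\delta\in(0,1)$, there is an algorithm with the following properties, whatever $\mathbf P$ and $W^*$ are.*

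1. *It receives at most $Cn^4\,12^{4n}\epsilon^{-2}\ln(2/\delta)$ NEAR pairs and no other data.*
2. *It outputs a weight vector $W\in[0,\infty]^n$.*
3. *With probability at least $1-\delta$, $err(H_W)\le\epsilon$.*

If the coordinate marginals of $\mathbf P$ have no atoms, the weights produced are almost surely finite.

**Proof:** Let $\ell=\lceil4\ln(2/\delta)\rceil$, and let $m$ be an integer to be chosen at the end.

**1. A grid of cliques.** Take a *preliminary batch* of $2nm\ell$ pairs. Let $I$ be the set of coordinates in which some pair of the batch differs. Let $K$ be the set of all $W$ that are infinite outside $I$ and for which $H_W$ contains the batch. We regard $K$ as a compact convex subset of $[0,\infty)^I$.

Let $W^\dagger$ equal $W^*$ on $I$ and $\infty$ elsewhere. Then $W^\dagger\in K$ and $H_{W^\dagger}\subseteq H^*$.

Let $W^0$ maximize $\sum_{i\in I}\ln W_i$ over $K$, and put $H^0=H_{W^0}$. As for the extremal ellipsoids of (John 1948), differentiating toward a point $V\in K$ gives

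$$\sum_{i\in I}V_i/W^0_i\le n.\tag{2}$$

For $i\in I$, divide the $i$-th axis into half-open intervals of length $(nW_i^0)^{-1/2}$. Divide the other axes into single points. The products of these pieces are the *cells*. By (2) with $V=W^\dagger$, every cell is a clique. Thus the masses $\rho_c=\rho(c)$ satisfy $\sum_c\rho_c^2\le1$.

For $v\in\mathbb Z^I$, let $c+v$ be the cell $c$ shifted by $v$ grid steps. Call $c$ and $c+v$ *adjacent* if $\|v\|_1\le2n$. The number of such $v$ is at most

$$4^n\sum_{v\in\mathbb Z^n}2^{-\|v\|_1}=12^n=:M.$$

If $(x,y)\in H^0$, then by Cauchy–Schwarz $x-y$ has $\ell_1$-length at most $n$ in grid units. So $x$ and $y$ lie in adjacent cells.

The rule producing $H^0$ satisfies Lemma 1 with $k=n$. Indeed, by the optimality conditions and Carathéodory's theorem, $(1/W_i^0)_{i\in I}$ is a nonnegative combination of the squared-difference vectors of at most $n$ tight pairs. Any sub-batch containing these pairs has the same $I$ and the same optimum. By Lemma 1 and (F1), with probability at least $1-\delta/2$,

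$$\mu((H^0)^c)\le1/m,\qquad\beta:=\sup_{W\in K}\mu(H_W^c)\le C\sqrt{n/m}.\tag{3}$$

Fix a preliminary batch for which (3) holds.

**2. Recovering the distribution of cases.** Take $m$ fresh pairs, and let $m_c$ count those in $c\times c$. Almost surely $m_c=0$ for all cells with $\rho_c=0$. For any other cell, $m_c$ is binomial with parameters $m$ and $\rho_c^2$. Since $c$ is a clique, the first points of these pairs are, given $m_c$, independent draws from $\mathbf P(\cdot\mid c)$.

Let $\hat\rho$ put mass $(mm_c)^{-1/2}$ on each of these points, and let $\bar\rho=\mathbb E\hat\rho$. Then $\hat\rho(c)=\sqrt{m_c/m}$. Jensen's inequality gives $\bar\rho\le\rho$, and

$$\mathbb E|\hat\rho(c)-\rho_c|\le\rho_c^{-1}\,\mathbb E|m_c/m-\rho_c^2|\le m^{-1/2}.$$

Together with (F2), this gives, for any class of sets $S$ of VC dimension $O(n)$,

$$\mathbb E\sup_S|(\hat\rho-\bar\rho)(S\cap c)|\le C\sqrt{n/m},\qquad(\rho-\bar\rho)(c)\le m^{-1/2}.\tag{4}$$

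Every clique $Z$ lies in $M$ cells, apart from $\rho$-mass at most $m^{-1/2}$. This is trivial if $\rho(Z)\le m^{-1/2}$. Otherwise, (3) gives $\int_Z\rho(Z\setminus H^0_x)\,d\rho(x)\le1/m$. Hence some $x$ has $\rho(Z\setminus H^0_x)\le m^{-1/2}$, and $H^0_x$ lies in $M$ cells.

Now define

$$G=\Big\{(x,y):\sum_i\sqrt{W_i^*}\,|x_i-y_i|\le\sqrt{2n}\Big\}\supseteq H^*.$$

For $y\in G_x$, round each $\sqrt{nW_i^*}(y_i-x_i)$ to the nearest integer. The resulting vector has $\ell_1$-norm at most $2n$, and the points with a given result form a clique. So $G_x$ is covered by $M$ cliques. It therefore lies in $M^2$ cells, apart from $\rho$-mass at most $Mm^{-1/2}$.

Let $\mathcal F$ consist of the sets $H^*\setminus H_W$ and $(H_W\cap G)\setminus H^*$ for $W\in K$. These are symmetric subsets of $G$. Put $\gamma=CM^2\sqrt{n/m}$ with $C$ sufficiently large. By (3) and (4), $\beta\le\gamma$, and for every $x$,

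$$\mathbb E\sup_{F\in\mathcal F}|(\hat\rho-\bar\rho)(F_x)|\le\gamma,\qquad(\rho-\bar\rho)(G_x)\le\gamma.\tag{5}$$

In particular, $(\rho^2-\bar\rho^2)(G)\le2\gamma r$.

**3. Testing weights.** In one *round*, form independent copies $\hat\rho_1,\hat\rho_2$ of $\hat\rho$. Put $\nu=\hat\rho_1\times\hat\rho_2$ and $\hat a=\hat\rho_1(E^n)$. A vector $W\in K$ *passes* the round if

$$\nu(H_W\setminus H_V)\le41\gamma(\hat a+4)\quad\text{for every }V\in K.$$

Let $a=\bar\rho(E^n)\le r$ and $\Delta=\sup_{F\in\mathcal F}|\nu(F)-\bar\rho^2(F)|$. From (5) and the identity

$$\nu-\bar\rho^2=\hat\rho_1\times(\hat\rho_2-\bar\rho)+(\hat\rho_1-\bar\rho)\times\bar\rho$$

we get $\mathbb E\Delta\le2\gamma a$. Replacing one sampled pair changes $\hat a$ by at most $m^{-1/2}$, so the Efron–Stein inequality gives $\operatorname{Var}\hat a\le1/2$. Call the round *good* if $\Delta\le40\gamma a$ and $|\hat a-a|\le4$. By the inequalities of Markov and Chebyshev, a round is good with probability at least $0.9$.

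In a good round $W^\dagger$ passes, because

$$\nu(H_{W^\dagger}\setminus H_V)\le\nu(H^*\setminus H_V)\le\beta+\Delta\le41\gamma(\hat a+4).$$

Conversely, if $W$ passes a good round, the choice $V=W^\dagger$ gives

$$\rho^2((H_W\cap G)\setminus H^*)\le41\gamma(\hat a+4)+\Delta+2\gamma r\le C\gamma r.\tag{6}$$

Run $\ell$ rounds, and let $K'$ be the set of vectors passing more than half of them. By Hoeffding's inequality, more than half of the rounds are good with probability at least $1-\delta/2$. In that event $W^\dagger\in K'$, and every $W\in K'$ satisfies (6).

**4. Choosing one vector.** It remains to exclude errors outside $G$. Each $\nu$ has finite support, and a pair outside $H_W$ stays outside under a small change of $W$. Thus $K'$ is relatively open in $K$ and contains a strictly positive vector.

Let $\bar W$ maximize $\sum_{i\in I}\ln W_i$ over the closure of $\operatorname{conv}K'$. Output any $\hat W\in\operatorname{conv}K'$ with $\hat W\ge\bar W/2$. The argument for (2) gives $\sum_{i\in I}W_i^*/\hat W_i\le2n$. By Cauchy–Schwarz, $H_{\hat W}\subseteq G$.

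The vector $\hat W$ is a convex combination of at most $n+1$ members of $K'$, and $H_{\hat W}$ lies in the union of their relations. By (1), (3) and (6),

$$err(H_{\hat W})\le C(n+1)\gamma+\beta.$$

This is at most $\epsilon$ for $m=\lceil Cn^3M^4/\epsilon^2\rceil$. The algorithm uses $2(n+1)m\ell$ pairs. □

Figure 1 collects these steps.

```
Learn_from_NEAR(ε, δ, n)
begin
  From a preliminary batch, compute K, W0 and the cells.
  repeat ℓ times
    Estimate the distribution of cases twice, using only
      fresh pairs that fall inside one cell.
    Test the members of K against the product of the estimates.
  Let K' be the set of vectors that pass most rounds.
  if K' is empty then output W0
  else output a near-maximizer of the product of the weights
    over the convex hull of K'.
end
```

Figure 1: learning weights from *NEAR* pairs

## Extension to the Optimal Sample Size

We now identify the exponential factor. We begin with a lower bound that holds for every learner.

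**Theorem 2** *For $n\ge2$, $\epsilon<1/8$ and $\delta<1/4$,*

$$N(n,\epsilon,\delta)\ge\frac{\tau_n}{1680\,\epsilon^2}\ln\frac1{4\delta}.$$

**Proof:**

**1. Freeing one coordinate.** We first find $k\ge\tau_n/35$ unit vectors $u_1,\dots,u_k\in E^{n-1}$ with mutual distances strictly greater than 1. The argument is a variant of the classical averaging of a spherical code over a random cap.

Let $\xi$ be the inner product of a fixed unit vector with a uniformly random unit vector $e\in E^n$. Then $\mathbb E\xi^2=1/n$ and $\mathbb E\xi^4\le3/n^2$. The Paley–Zygmund and Markov inequalities give

$$\Pr\Big(\frac1{2\sqrt n}<\xi<\frac4{\sqrt n}\Big)\ge\frac12\Big(\frac3{16}-\frac3{256}\Big)=\frac{45}{512}.$$

So one of three intervals of the form $(h,2h)$ has probability greater than $1/35$. For some generic $e$, at least $\tau_n/35$ points of an optimal kissing configuration have their inner product with $e$ in this interval.

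The projections of these points to $e^\perp$ are nonzero. Their squared norms are below $1-h^2$, and their squared mutual distances are above $1-h^2$. Their mutual angles therefore exceed $60^\circ$. Normalizing them gives the $u_j$.

**2. A family of teachers.** Suppose that the learner uses $N$ pairs, and put $T=8N+2$. Take distinct small positive angles $\theta_1,\dots,\theta_T$ and define

$$y_{t,j}=\big(\sqrt{\cos\theta_t}\,u_j,\ \sqrt{\sin\theta_t}\big)\in E^n.$$

Teacher $s\in\{1,\dots,T\}$ uses the weights $(\cos\theta_s,\dots,\cos\theta_s,\sin\theta_s)$ and the threshold $\max_{t\ne s}\cos(\theta_s-\theta_t)<1$. The weighted distance from the origin to $y_{t,j}$ is $\cos(\theta_s-\theta_t)$. So this pair is *FAR* exactly when $t=s$.

As the angles tend to zero, the thresholds tend to 1 and the weighted distance between $y_{t,j}$ and $y_{t',j'}$ tends to $\|u_j-u_{j'}\|^2$. We take the angles so small that this pair is *NEAR* exactly when $j=j'$.

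Put $b=2\epsilon$. Teacher $s$ gives mass $1-2b$ to the origin. It spreads mass $b$ uniformly over the *hidden* points $y_{s,j}$, and mass $b$ uniformly over the remaining points $y_{t,j}$.

The *NEAR* pairs have total probability at least $1-2b>1/2$. Those involving a hidden point have probability $3b^2/k$. Hence the sample contains no hidden point with probability at least

$$(1-24\epsilon^2/k)^N\ge e^{-48N\epsilon^2/k}.$$

**3. The learner cannot locate the hidden points.** Choose $s$ uniformly. Condition on the absence of hidden points, on the sample, and on the learner's output $H$. The likelihood of the sample is the same for every $s$ that does not occur in it as a first index. So $s$ is uniform over these values, and at most $2N$ values are excluded.

Let $q_t$ be the fraction of the $2k$ pairs $(0,y_{t,j})$, $(y_{t,j},0)$ that lie in $H$. With conditional probability at least $(T/2-2N)/T\ge1/4$, the index $s$ is among the $T/2$ indices with the largest $q_t$. In that case the average $\bar q$ of the other $q_t$ is at most $(1+q_s)/2$, and

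$$err(H)\ge2b(1-2b)(q_s+1-\bar q)\ge b(1-2b)>\epsilon.$$

Thus $\delta\ge\frac14e^{-48N\epsilon^2/k}$, and the theorem follows. □

For the matching upper bound, the learner outputs a list of weight vectors. It declares a pair *NEAR* when all of them do.

**Theorem 3** *For every $n$ and every $\delta\in(0,1)$,*

$$\limsup_{\epsilon\to0}\ \epsilon^2N(n,\epsilon,\delta)\le8\tau_n\Big((n+1)\ln4+\ln\frac1\delta\Big).$$

*Consequently, for $n\ge2$, $\delta\le4^{-n}$ and $\epsilon\le\epsilon_0(n,\delta)$,*

$$N(n,\epsilon,\delta)=\Theta\Big(\frac{\tau_n}{\epsilon^2}\ln\frac1\delta\Big),$$

*with absolute implied constants.*

**Proof:** Fix $n$ and $\delta'\in(0,\delta)$. Let $N\to\infty$ through multiples of $2(n+1)$, and put

$$N_0=\lfloor N/\ln^3N\rfloor,\qquad L=\lfloor N^{1/(72(n+1))}\rfloor.$$

In this proof, asymptotic estimates may depend on $n$ but are uniform in $\mathbf P$ and $W^*$. The notation $\tilde O$ hides powers of $\ln N$. "With high probability" means with probability $1-o(1)$.

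From a preliminary batch of $N_0$ pairs, construct $I$, $K$, $W^\dagger$, $W^0$ and the cells as in Theorem 1. By (F1), $\beta=\tilde O(1/N)$ with high probability. Fix such a batch.

We build a list $\mathcal L\subseteq K$ of size $O(N^{1/4})$ and output $H=\bigcap_{W\in\mathcal L}H_W$. Then

$$\rho^2(H^*\setminus H)\le|\mathcal L|\beta=o(N^{-1/2}).$$

It remains to bound the mass of the symmetric set $H\setminus H^*$.

**1. Confining the errors to a thin shell.** Choose an integer $J$ such that the shell $\{u:1<\|u\|^2\le1+n/J\}$ contains at most $\tau_n$ points with mutual distances greater than 1. Such a $J$ exists, since otherwise compactness would give a kissing configuration of $\tau_n+1$ points.

For $i\in I$, let $a_i=\max_{W\in K}W_i$. Put in $\mathcal L$ the vector $W^0$, and every $W\in K$ such that $W_i$ is a multiple of $a_i/J$ for all $i\in I$. This adds $O(1)$ vectors.

If $(x,y)\in H$, then $x$ and $y$ lie in adjacent cells and agree outside $I$. Since $K$ is closed under decreasing coordinates in $I$, we also have $a_i(x_i-y_i)^2\le1$ for each $i\in I$. Rounding $W^\dagger$ down to a listed vector now shows that $dist_{W^*}(x,y)\le1+n/J$.

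Hence $(H\setminus H^*)_x$ contains at most $\tau_n$ mutually *FAR* points. It follows that

$$\rho(Z)^2\le\tau_n\,\mu(Z\times Z)\quad\text{for every measurable }Z\subseteq(H\setminus H^*)_x.\tag{7}$$

To see this, assume $\rho(Z)>0$ and draw $k$ independent points from $\mathbf P(\cdot\mid Z)$. By Turán's theorem they span at least $k(k/\tau_n-1)/2$ unordered *NEAR* pairs. Take expectations and let $k\to\infty$.

**2. Cells of comparable mass.** Consider each triple $(m,m',v)$ in which $m\le m'\le N_0$ are powers of 4 and $v\in\mathbb Z^I$ has $\|v\|_1\le2n$. For this triple, run $R=\lfloor N_0/m'\rfloor$ rounds. Each round uses two fresh batches whose sizes are independent Poisson variables with means $m$ and $m'$.

Suppose that the first batch has a pair in $c\times c$ and the second has a pair in $(c+v)\times(c+v)$. Then the first points of the earliest such pairs form a *probe* in $c\times(c+v)$. By Poisson sampling, the probes, including their presence or absence, are independent over rounds and cells.

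Over all triples, the expected number of pairs used is $O(N/\ln N)$. We abort if it exceeds $N/\sqrt{\ln N}$, which has probability $o(1)$.

For one triple, let $\#(F)$ count the probes in $F$, and let $\lambda(F)=\mathbb E\,\#(F)$. On $c\times(c+v)$,

$$\lambda=R\,f_m(\rho_c)f_{m'}(\rho_{c+v})\,\rho^2,\qquad f_m(s)=\frac{1-e^{-ms^2}}s\le\sqrt m.\tag{8}$$

Thus $\lambda\le N\rho^2$. The total mass of $\lambda$ is at most $Rm\sum_c\rho_c^2\le N$.

Put $t=Cn\ln N$. With high probability, for all triples and all $F$ of the form $H^*\setminus H_W$ or $H_W\setminus H^*$,

$$\lambda(F)/4-t\le\#(F)\le4\lambda(F)+t.\tag{9}$$

This follows by the usual symmetrization. Let $\#'$ be an independent copy of $\#$, and suppose that $F$ violates (9). By Markov's inequality for the upper bound, or Chebyshev's for the lower, with conditional probability at least $1/2$ one of $\#(F),\#'(F)$ exceeds twice the other by more than $t$. Their sum $s$ then exceeds $t$, and their difference exceeds $s/3$ in absolute value.

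Now exchange each probe with its copy independently with probability $1/2$. For a fixed trace of $F$ on the probes, Hoeffding's inequality bounds the probability of the last event by $2e^{-t/18}$. Except with probability $2/N$, there are at most $N^2$ probes, and hence $N^{O(n)}$ traces. For large $C$, the failure probability is therefore $O(1/N)$ for each of the $O(\ln^2N)$ triples. This proves (9).

For each triple, add to $\mathcal L$ a vector $W\in K$ minimizing $\#(H_W)$. This is the rule of (Liu et al. 2002), with probes in place of unlabeled data. Comparison with $W^\dagger$ gives

$$\#(H_W\setminus H^*)\le\#(H_W\setminus H_{W^\dagger})\le\#(H_{W^\dagger}\setminus H_W)\le4N\beta+t.$$

By (9), $\lambda(H\setminus H^*)\le\lambda(H_W\setminus H^*)=\tilde O(1)$.

Call a cell *negligible* if $\rho_c<1/(\sqrt N\ln N)$. The pairs of $H$ with an end in a negligible cell have $\rho^2$-mass at most $2rM/(\sqrt N\ln N)$.

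The *scale* of any other cell is the largest power of 4, say $m$, not exceeding $\min(N_0,\rho_c^{-2})$. Then $1/(8\ln^5N)\le m\rho_c^2\le1$. Hence $f_m(\rho_c)\ge m\rho_c/2$ and $\sqrt m/f_m(\rho_c)=\tilde O(1)$. By (8), the pairs of $H\setminus H^*$ whose cells have scales $m\le m'$ and offset $v$ have $\rho^2$-mass

$$\tilde O\big(\sqrt{m'/m}\,/N\big).$$

The sum over all triples with $m'/m\le N/L^2$ is $\tilde O(1/(L\sqrt N))=o(N^{-1/2})$.

If $m'/m>N/L^2$, then $m<L^2$ and $m'>N/L^2$. The first cell is then *heavy*, meaning that its mass exceeds $1/(2L)$. The second is *light*, meaning that its mass is below $L/\sqrt N$. There are at most $4L^2$ heavy cells.

Let $X$ be the union of the heavy cells, and $Y$ the union of the light cells adjacent to a heavy cell. These sets are used only in the analysis. By symmetry, we have shown that

$$\rho^2(H\setminus H^*)\le2\rho^2\big((H\setminus H^*)\cap(X\times Y)\big)+r\cdot o(N^{-1/2}),\qquad\rho(Y)\le\frac{4ML^3}{\sqrt N}.\tag{10}$$

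**3. Light cells beside heavy cells.** Let $U$ be the set of first points of $L^5$ fresh pairs. On $X$, the law of such a point dominates $\rho/(2L)$. So with high probability $U$ meets every heavy cell. By (F1), with high probability we also have, for all $W$ and $y$,

$$U\cap(H_W\setminus H^*)_y=\emptyset\quad\Longrightarrow\quad\rho\big(X\cap(H_W\setminus H^*)_y\big)=\tilde O(L^{-4}).\tag{11}$$

*Mark* every cell adjacent to a cell that meets $U$. Then all cells of $Y$ are marked. Take a *main batch* of $N$ fresh pairs. For each ordered pair $c,c'$ of marked cells, retain the first $L^3$ pairs in $c\times c'$, or all of them if there are fewer. Let $S$ be the set of first points of the retained pairs. Then $|U\times S|\le M^2L^{18}$.

For light cells $c,c'$, the expected number of pairs in $c\times c'$ is at most $L^2$. By Chernoff's bound and a union bound over $O(L^4)$ pairs of cells, with high probability every pair of the main batch in $Y\times Y$ is retained.

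For a finite set $T$ of pairs, consider the program

$$\text{minimize }D^2+\sum_{i\in I}w_i^2\quad\text{subject to}\quad\begin{cases}w\ge0,\quad D\ge1,\\dist_w\le D&\text{on the preliminary batch},\\dist_w\ge D+1&\text{on }T,\end{cases}$$

where $w_i=\infty$ outside $I$. The distance constraints are those of (Satoh & Okamoto 1994), with $T$ as a guess at some *FAR* pairs. If the program is feasible, its unique optimum defines $W_T=w/D\in K$. It is feasible whenever $T\cap H^*=\emptyset$, as a large multiple of $(W^\dagger,1)$ shows.

Add $W_T$ to $\mathcal L$ for every feasible $T\subseteq U\times S$ with $|T|\le n+1$. This adds $O(L^{18(n+1)})=O(N^{1/4})$ vectors and completes the list.

We show that one of these guesses suffices. For a sequence $\sigma$ of pairs, define

$$T(\sigma)=\{(u,A)\notin H^*:\ u\in U,\ (A,B)\in\sigma,\ A,B\in Y\},$$

$$Y'(\sigma)=\{y\in Y:\ (u,y)\in H_{W_{T(\sigma)}}\setminus H^*\text{ for some }u\in U\}.$$

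Let $\Gamma(\sigma)$ be the complement of $Y'(\sigma)\times Y$. It contains every member of $\sigma$, since $H_{W_{T(\sigma)}}$ avoids $T(\sigma)$.

The program has at most $n+1$ variables. By its optimality conditions and Carathéodory's theorem, some $T_0\subseteq T(\sigma)$ with $|T_0|\le n+1$ gives the same optimum. So does every set between $T_0$ and $T(\sigma)$. Each member of $T_0$ comes from one pair of $\sigma$. Thus, given $U$, Lemma 1 applies with $k=n+1$.

Let $\sigma$ be the main batch, and write $Y'=Y'(\sigma)$. With probability at least $1-\delta'$,

$$\mu(Y'\times Y)\le\theta:=\frac2N\Big((n+1)\ln4+\ln\frac1{\delta'}\Big).$$

With high probability $T_0\subseteq U\times S$, so that $W_{T(\sigma)}\in\mathcal L$.

By (10) and (11), the part of $H\setminus H^*$ in $X\times(Y\setminus Y')$ has mass $\tilde O(L^{-4})\rho(Y)=o(N^{-1/2})$. For each $x$, apply (7) to $Z=Y'\cap(H\setminus H^*)_x$. This gives $\rho(Z)\le\sqrt{\tau_n\theta}$. So the part in $X\times Y'$ has mass at most $r\sqrt{\tau_n\theta}$.

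Combining these bounds with (1) and (10), we obtain, with probability at least $1-\delta'-o(1)$,

$$err(H)\le2\sqrt{\tau_n\theta}+o(N^{-1/2}).$$

The algorithm uses $(1+o(1))N$ pairs. Solving for $N$ and letting $\delta'\uparrow\delta$ proves the first assertion. The second follows with Theorem 2. □

Figure 2 gives the outline of this learner.

```
Learn_at_the_kissing_rate(N, n)
begin
  From a preliminary batch, compute K, W0 and the cells.
  List W0 and the members of K on a fine grid.
  for every two scales and every offset
    list a member of K that accepts the fewest probes.
  Collect the point sets U and S.
  for every set T of at most n+1 pairs from U × S
    list the solution that treats T as FAR, if there is one.
  Declare a pair NEAR when every listed vector does.
end
```

Figure 2: learning with the optimal number of *NEAR* pairs

## Extension to Other Teachers

The preceding results depend both on which mark is shown and on the two cases having the same distribution.

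**Theorem 4** *Let $n\ge2$. In each of the following models, for every sample size and every learner, some teacher forces error at least $1/8$ with probability at least $1/4$.*

1. *Pairs follow $\mathbf P^2$, and only FAR pairs are shown.*
2. *Pairs follow $\mathbf P\times\mathbf P'$ for two unknown distributions, error is measured under this product, and only NEAR pairs are shown.*

**Proof:** Let the sample size be $N$, and put $T=8N+2$.

For the first model, take distinct $\lambda_1,\dots,\lambda_T\in[1,1.1]$ and put $y_t=(\lambda_t^{1/2},\lambda_t^{-1/2},0,\dots,0)$. Teacher $s$ uses the weights $(1/\lambda_s,\lambda_s,0,\dots,0)$ and the threshold 2. All the $y_t$ are mutually *NEAR*. The weighted distance from the origin to $y_t$ is $\lambda_t/\lambda_s+\lambda_s/\lambda_t$, which exceeds 2 exactly when $t\ne s$.

Assign masses as in Theorem 2, with $k=1$ and $b=1/4$. The point $y_s$ belongs to no *FAR* pair and is never shown. Step 3 of that proof applies with $q_t$ the fraction of pairs declared *FAR*. It gives error at least $b(1-2b)=1/8$ with probability at least $1/4$.

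For the second model, use the points and weights of Theorem 2 with $k=1$. Let $\mathbf P$ be concentrated at the origin. Let $\mathbf P'$ give mass $1/2$ to $y_{s,1}$ and spread the rest uniformly over the other $y_{t,1}$. The hidden point is again never shown. With $q_t$ the indicator of $(0,y_{t,1})\in H$, the same argument gives error $(q_s+1-\bar q)/2\ge1/4$ with probability at least $1/4$. □

## Conclusion

The two kinds of qualitative distance information play different roles. *NEAR* pairs alone suffice to learn weights under every distribution of cases, whereas *FAR* pairs alone do not. Omitting the *FAR* pairs raises the sample size from roughly $n/\epsilon$ to roughly $\tau_n/\epsilon^2$. Finding its exact exponential rate at high accuracy is therefore equivalent to finding that of the kissing number.

Our bounds concern sample size, and we make no claim of efficient running time. Two questions remain open. For constant $\delta$, Theorems 2 and 3 differ by a factor $O(n)$. We also do not know whether a single weight vector can attain the bound of Theorem 3.
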